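# Sharp small-noise limits on orientation estimation from the mean activity in a neural fields model of the visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annabi, Pomet, Prandi and Sacchelli showed that, under a turning stimulus, tuned trajectories of a three-dimensional model of the primary visual cortex can be estimated from their mean activity at a tunable rate. We determine how much accuracy remains when the two orientation modes are driven by white noise of amplitude $\varepsilon$. For a prescribed turning stimulus and a tuned trajectory, we compute the exact local minimax error as $\varepsilon\to0$. Our main result covers all observers and all stimuli of contrast at most $A$, feedback included. In the long run, the mean square error on the phase of the activity is at least $\varepsilon^2/(2AR_A+3\varepsilon^2)$, where $R_A$ is the largest stationary amplitude. When the mean coupling is inhibitory, this value is attained up to $O(\varepsilon^4)$, without any measurement, by a constant stimulus for which the system is unobservable. The same stimulus then achieves the optimal large deviation exponent for every orientation error threshold below $45^\circ$. Stimuli with a fixed level of persistent excitation are strictly suboptimal in mean square as $\varepsilon\to0$.

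## 1 Introduction

Closed-loop stimulation and brain-machine interfaces rely on estimates of cortical activity built from a few averaged signals. Their quality depends on the observer, on the stimulus used to probe the tissue, and on the fluctuations of the tissue itself. A designer chooses the first two, so it is useful to know the best accuracy that any such choice can give.

We study this question for the model of the primary visual cortex V1 of [7], which extends the ring model [6]. Its state consists of the mean activity, the amplitude of the orientation tuning, and a phase that encodes an orientation. Annabi, Pomet, Prandi and Sacchelli [1] proved that the mean determines the state, provided that the stimulus has a positive mean and its orientation keeps turning. Their observer converges at any prescribed exponential rate on trajectories whose amplitude stays away from zero, and practically on the others [1, Theorem 3.12]. Their model has no noise.

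Here we add white noise to the two orientation modes and leave the measurement exact. For each stimulus allowed in [1], and along tuned trajectories, we find the best error in the small-noise limit and an estimator that attains it. We then optimize the long-run error on the orientation over all stimuli of bounded contrast, including those that react to the measurement.

A stimulus can help in two ways. Its component across the activity pattern makes the phase visible in the mean, and its component along the pattern holds the phase in place. We prove that, for small noise, no adaptive combination of the two does better at leading order than the second alone. This holds in mean square, and at the large deviation scale for orientation errors below $45^\circ$. For inhibitory mean coupling, the optimum is reached by a constant stimulus with zero mean, which violates both excitation conditions of [1].

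Work on estimation for neural fields has concentrated on constructions. These include adaptive observers [10], a homogeneous observer for the low-dimensional model [2], input design for identification [3], and numerical data assimilation [4, 15]. We know of no earlier lower bound for the model of [1]. The pinning of a noisy bump by a constant input is well understood [9, 14]. Our computation for that input is of the same kind, and the new point is its optimality.

Several of our tools are classical. The information inequality of Section 5 adapts the van Trees and Bobrovsky–Zakai bounds [8, 12] to time-dependent rotations, in the circular form of the Cramér–Rao inequality [16]. Riccati equations are known to govern small-noise filtering [18]. Our estimator combines the squared-range regression of single-beacon navigation [5] with Le Cam's one-step correction [19]. Section 7 uses a two-point test, as in [20], along the reversed gradient flow of Freidlin–Wentzell theory [11]. Its main new ingredient is a comparison process whose cost is bounded sharply for every feedback law.

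Section 2 describes the model and Section 3 states the results. Section 4 collects preliminary estimates. The mean square bounds over all stimuli are proved in Section 5, the case of a prescribed stimulus in Section 6, and the bound on large errors in Section 7. An appendix treats two variants of the model.

## 2 Modelisation

### 2.1 The reduced model with noise

Neurons are labelled by a preferred orientation $\theta$, uniform on $[-\pi/2,\pi/2)$, and an independent selectivity $r\ge0$. The law of $r$ is compactly supported and is not the Dirac mass at $0$. The activity is
$$V=v_0+r v_1\cos2\theta+r v_2\sin 2\theta,$$
and the input has components $I=(I_0,I_1,I_2)$ on the same modes. We write
$$w=v_1+iv_2=\rho e^{i\phi},\qquad u=I_1+iI_2 .$$
Thus $\rho$ is the amplitude of the tuning, $\phi/2$ is the encoded orientation, and $|u|$ is the contrast. A state is *tuned* if $w\neq0$.

**Assumption 2.1.** The couplings satisfy $J_0\ne0$ and $J_1>0$. The firing rate $\sigma$ is smooth and odd, tends to $1$ at $+\infty$, and satisfies $\sigma'>0$ and $x\sigma''(x)<0$ for $x\ne0$.

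This is the setting of [1], except that the last inequality is strict, as it is for $\tanh$. Strictness is used only to recover $\rho$ from the output in Section 6.3.

Let $\nu$ be the law of $r\cos2\theta$, which is symmetric, and set
$$\Gamma(v_0,\rho)=\int\sigma(v_0+\rho\zeta)\,d\nu(\zeta),\qquad
a(v_0,\rho)=-1+\frac{J_1}{\rho}\int\zeta\,\sigma(v_0+\rho\zeta)\,d\nu(\zeta).$$
The function $a$ extends smoothly to $\rho=0$, and $|a|\le L:=1+J_1\sigma'(0)\int\zeta^2d\nu$. We study
$$\begin{cases}\dot v_0=-v_0+J_0\Gamma(v_0,\rho)+I_0,\\ dw=\big(a(v_0,\rho)\,w+u\big)\,dt+\varepsilon\,dB,\end{cases}\qquad y=v_0, \tag{1}$$
where $B=B_1+iB_2$ is a standard planar Brownian motion. For $\varepsilon=0$ this is the system of [1], in the form given in [1, Section 4]. The noise field has spatial covariance proportional to $rr'\cos2(\theta-\theta')$. On the ring $r=1$, it is the cosine-correlated noise of [14].

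### 2.2 Strategies

The output depends on $w$ only through the past of $\rho$. Our lower bounds therefore become stronger if we give $\rho$ itself to the designer.

A *strategy of contrast at most $A$* consists of:

- an input $I(s)$ that is a progressively measurable function of $\rho|_{[0,s]}$, with $I_0$ locally bounded in time and $|u|\le A$;
- an estimate $\hat\phi_t\in\mathbb R/2\pi\mathbb Z$ that is a measurable function of $\rho|_{[0,t]}$.

It may depend on the model, on $\varepsilon$, on the horizon $t$, and on the law of the initial state. The values $v_0(0)$ and $\rho_0$ are always deterministic. Solving the first line of (1) then expresses $v_0$, and hence $a$, as a causal function of $\rho$.

In particular, any observer driven by $y$ defines a strategy, whatever its dimension and whether or not it is hybrid. It may be combined with any well-posed output feedback obeying these bounds.

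**Notation.** The error $\Delta_t$ is the representative of $\phi_t-\hat\phi_t$ in $(-\pi,\pi]$. For $p,q\in\mathbb C$ we set $\langle p,q\rangle=\operatorname{Re}(\bar pq)$ and $p\wedge q=\operatorname{Im}(\bar pq)$. We write $B^*=\sup_{[0,t]}|B|$.

## 3 Statement of the results

### 3.1 A prescribed turning stimulus

Fix $t>0$ and a deterministic $C^1$ input such that
$$I_0>0\quad\text{and}\quad u\wedge\dot u\ne0\qquad\text{on }[0,t]. \tag{2}$$
Every input allowed by [1, Assumption 3.7] has these properties. Along a nonvanishing curve $z:[0,t]\to\mathbb C$, consider the Riccati equation
$$\dot F=|u|^2-\frac{\big(F-\langle u,z\rangle\big)^2}{|z|^2},\qquad F(0)=0. \tag{3}$$

**Theorem 3.1.** *Assume (2). Let $v^\circ=(v_0^\circ,w^\circ)$ be a solution of (1) with $\varepsilon=0$ such that $w^\circ\neq0$ on $[0,t]$. Let $F$ solve (3) with $z=w^\circ$. Then $F(t)>0$, and the following hold.*

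*(i) For all estimates $\hat\phi_t$ and $\hat v_t$ computed from $y|_{[0,t]}$, possibly depending on $\varepsilon$, and every neighborhood $\mathcal U$ of $v^\circ(0)$,*
$$\liminf_{\varepsilon\to0}\sup_{v(0)\in\mathcal U}\frac{\mathbb E\Delta_t^2}{\varepsilon^2}\ge\frac1{F(t)},\qquad
\liminf_{\varepsilon\to0}\sup_{v(0)\in\mathcal U}\frac{\mathbb E|\hat v_t-v(t)|^2}{\varepsilon^2}\ge\frac{|w^\circ(t)|^2}{F(t)} .$$

*(ii) There are explicit estimates computed from $y|_{[0,t]}$, depending neither on $\varepsilon$ nor on $v^\circ$, for which the two ratios converge to these values as $\varepsilon\to0$ and $v(0)\to v^\circ(0)$.*

**Remark 3.2.** The simulation in [1] uses a constant $I_0$ and a rotating stimulus $u=Ae^{i\omega s}$. Along a rotating wave $w^\circ=\rho e^{i(\omega s-\chi)}$ one has $\sin\chi=\omega\rho/A$, and (3) gives
$$\lim_{t\to\infty}F(t)=A\rho\,(1+\cos\chi).$$
The lag $\chi$ makes the phase visible in the output. Yet at fixed amplitude, the limiting accuracy improves as the lag tends to zero. The next results show that this phenomenon is general.

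### 3.2 The best stimulus

Set $b(\rho)=\rho\,a(0,\rho)$. By Lemma 4.1 below, for each $\kappa>0$ there is a unique $R_\kappa>0$ such that
$$b(R_\kappa)+\kappa=0 .$$
The number $R_A$ is the largest amplitude of a stationary state under contrast at most $A$.

The *silent strategy* is
$$I_0\equiv0,\qquad u\equiv A,\qquad\hat\phi\equiv0 .$$
It ignores the measurement. If $v_0(0)=0$, its output is identically zero, which is the unobservable case of [1, Proposition 3.1(i)]. We use this strategy under the condition
$$J_0\sigma'(0)<1\quad\text{or}\quad v_0(0)=0, \tag{4}$$
which covers every inhibitory coupling $J_0<0$. The appendix removes (4) at the price of an initial feedback phase.

Fix a deterministic initial state, known to the designer. Let $\mathcal E_\varepsilon(t)$ be the infimum of $\mathbb E\Delta_t^2$ over all strategies of contrast at most $A$. Let $\mathcal E^{T,m}_\varepsilon(t)$ be the infimum over those which almost surely satisfy the persistent excitation condition
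$$\int_s^{s+T}\langle n,u\rangle^2\ge m\qquad\text{for all }s\ge0\text{ and all unit }n\in\mathbb C. \tag{5}$$
Every input allowed by [1, Assumption 3.7] satisfies (5) for some $T,m>0$. Indeed, its modulus is bounded below, and its argument is monotone with speed between two positive constants.

**Theorem 3.3.** *Let $A>0$.*

*(i) For every $\varepsilon>0$,*
$$\liminf_{t\to\infty}\mathcal E_\varepsilon(t)\ge\frac{\varepsilon^2}{2AR_A+3\varepsilon^2}.$$

*(ii) Under (4), the silent strategy satisfies*
$$\lim_{t\to\infty}\mathbb E\Delta_t^2=\frac{\varepsilon^2}{2AR_A}+O(\varepsilon^4)\qquad\text{as }\varepsilon\to0 .$$

*(iii) For every $T>0$ there is $\gamma>0$, depending only on $T$, $A$ and the model, such that for every $m>0$ for which (5) is feasible,*
$$\liminf_{\varepsilon\to0}\ \liminf_{t\to\infty}\ \frac{\mathcal E_\varepsilon^{T,m}(t)}{\varepsilon^2}\ge\frac1{2AR_A-\gamma m}>\frac1{2AR_A}.$$

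*(iv) If instead $\rho_0>0$ and $\phi_0$ is uniform and independent of $B$, every strategy of contrast at most $A$ satisfies*
$$\mathbb E\Delta_t^2\ge\frac{\varepsilon^2}{A^2t+\varepsilon^2}\qquad\text{for all }t,\varepsilon>0 .$$

One might still expect the measurement to protect against rare large errors. A large excursion of the phase lowers the amplitude, and a feedback could detect this and start probing. The next theorem shows that no such scheme improves the exponent. For $0<\alpha<\pi/2$, that is, for orientation errors below $45^\circ$, set
$$W(\alpha)=2\int_{A\cos\alpha}^{A}R_\kappa\,d\kappa .$$

**Theorem 3.4.** *Let $A,\varepsilon>0$ and $0<\alpha<\pi/2$, and fix the initial state. There is $t_0$ such that, for all $t\ge t_0$ and every strategy of contrast at most $A$,*
$$\mathbb P(|\Delta_t|\ge\alpha)\ge\frac14\,e^{-N^2/2-3N},\qquad
N=\sqrt{2W(\alpha)}\left(\frac1\varepsilon+\frac{2}{\sqrt{AR_{A\cos\alpha}\cos\alpha}}\right). \tag{6}$$
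*As $\varepsilon\to0$, this lower bound is $\exp(-W(\alpha)/\varepsilon^2-O(1/\varepsilon))$. Under (4), the silent strategy attains the exponent:*
$$\lim_{\varepsilon\to0}\ \lim_{t\to\infty}\ \varepsilon^2\log\mathbb P(|\Delta_t|\ge\alpha)=-W(\alpha).$$

These results limit possible improvements of [1] in three ways.

- **Speed.** Without noise, raising the gain shortens the transient at will. With noise and a uniform initial phase, a mean square error $\eta^2$ requires a time at least $\varepsilon^2(\eta^{-2}-1)/A^2$, by Theorem 3.3(iv).
- **Observer design.** For the stimuli of [1] and tuned trajectories, Theorem 3.1 gives the best small-noise constant that any design can reach.
- **Stimulus design.** Under (4), optimizing over all observers and feedback laws improves on the silent strategy by at most $O(\varepsilon^4)$ in long-run mean square. Imposing a fixed level of excitation causes a loss of order at least $\varepsilon^2$.

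The optimization over stimuli concerns the orientation rather than the full state. We do not determine the exact optimum when $\varepsilon^2$ is comparable to $AR_A$, nor the exponent for $\alpha\ge\pi/2$.

## 4 Technical preliminaries

We use Girsanov's theorem in the following form [13, Corollary 3.5.16 and Section 5.3]. Let $f,f'$ be progressively measurable drifts on $C([0,t],\mathbb C)$, bounded at time $s$ by $C(1+\sup_{[0,s]}|x|)$, and fix a compactly supported initial law. Then $dx=f\,ds+\varepsilon\,dB$ has a weak solution, its law $\mathsf P$ is unique, and $\sup|x|$ has moments of all orders. The law $\mathsf P'$ associated with $f'$ is equivalent to $\mathsf P$, and
$$\log\frac{d\mathsf P'}{d\mathsf P}=\frac1\varepsilon\int_0^t\langle f'-f,dB\rangle-\frac1{2\varepsilon^2}\int_0^t|f'-f|^2ds . \tag{7}$$
Hence the relative entropy is
$$H(\mathsf P|\mathsf P')=\frac1{2\varepsilon^2}\,\mathbb E_{\mathsf P}\int_0^t|f-f'|^2ds. \tag{8}$$
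If the initial laws differ, their relative entropy is added to (8). In particular, (1) is well posed in law for every strategy, and $w_t\ne0$ almost surely for each $t>0$.

**Lemma 4.1.** *The function $b$ is concave on $[0,\infty)$, $b(\rho)/\rho$ is nonincreasing, and*
$$\rho\,a(v_0,\rho)\le b(\rho)\qquad\text{for all }v_0\in\mathbb R,\ \rho\ge0. \tag{9}$$
*For $\kappa>0$, the function $b+\kappa$ has a unique zero $R_\kappa$, is positive before it, and is negative after it. The map $\kappa\mapsto R_\kappa$ is smooth and increasing, and $b'(R_\kappa)\le-\kappa/R_\kappa$.*

*Proof.* By symmetry of $\nu$,
$$\rho\,a(v_0,\rho)=-\rho+\frac{J_1}2\int|\zeta|\left(\int_{v_0-\rho|\zeta|}^{v_0+\rho|\zeta|}\sigma'\right)d\nu(\zeta).$$
The function $\sigma'$ is even and decreases on $[0,\infty)$, so the inner integral is largest at $v_0=0$. This gives (9) and
$$b(\rho)=-\rho+J_1\int|\zeta|\,\sigma(\rho|\zeta|)\,d\nu(\zeta).$$
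Thus $b$ is concave, vanishes at $0$, and tends to $-\infty$. The other claims follow from these properties, the resulting inequality $b'(\rho)\le b(\rho)/\rho$, and the implicit function theorem. ∎

**Lemma 4.2.** *Under every strategy of contrast at most $A$,*
$$\mathbb E\rho_s^2\le\big(R_A+\varepsilon^2/A\big)^2+\rho_0^2\,e^{-As/R_A}.$$

*Proof.* Let $c=-b'(R_A)\ge A/R_A$. Concavity gives $b(\rho)+A\le-c(\rho-R_A)$. Moreover $2\rho(\rho-R_A)\ge\rho^2-R_A^2$. By Itô's formula and (9),
$$\frac d{ds}\mathbb E\rho^2\le2\,\mathbb E\big[\rho\,(b(\rho)+A)\big]+2\varepsilon^2\le-c\,\big(\mathbb E\rho^2-R_A^2\big)+2\varepsilon^2 .$$
We conclude by Grönwall's lemma, since $R_A^2+2\varepsilon^2/c\le(R_A+\varepsilon^2/A)^2$. ∎

We now treat the silent strategy. Introduce the potential
$$\Phi(w)=-\int_0^{|w|}b-A\operatorname{Re}w,\qquad\text{so that}\quad-\nabla\Phi(w)=a(0,|w|)\,w+A .$$
By Lemma 4.1, the function $\rho\mapsto-\int_0^\rho b-\kappa\rho$ is minimal at $R_\kappa$. Its minimum has derivative $-R_\kappa$ with respect to $\kappa$. Hence $\Phi$ has a unique global minimizer $w=R_A$, and
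$$\min_{|\arg w|\ge\alpha}\Phi-\Phi(R_A)=\Phi(R_{A\cos\alpha}e^{i\alpha})-\Phi(R_A)=\tfrac12W(\alpha). \tag{10}$$

*Proof of Theorem 3.3(ii) and of the last claim of Theorem 3.4.* We have $\Gamma(0,\rho)=0$ and $0<\partial_{v_0}\Gamma\le\sigma'(0)$. With $I_0=0$, condition (4) therefore gives $|v_0(s)|\le|v_0(0)|e^{-cs}$ for some $c>0$, whatever the path of $\rho$. The drift of $w$ thus differs from $-\nabla\Phi(w)$ by at most $Ce^{-cs}$.

The field $-\nabla\Phi$ is smooth and equals $-w$ plus a bounded term. Hence the diffusion $dw=-\nabla\Phi\,ds+\varepsilon\,dB$ converges in total variation, from any initial law, to its invariant measure
$$\pi_\varepsilon\propto e^{-2\Phi/\varepsilon^2}dw$$
(apply [17] with the Lyapunov function $1+|w|^2$). Replace the true drift by $-\nabla\Phi$ after a time $s_0$. By (8) and Pinsker's inequality, this changes the law of $w_t$ by at most $C'e^{-cs_0}/\varepsilon$ in total variation, uniformly in $t$. Letting $t\to\infty$ and then $s_0\to\infty$ shows that the true law of $w_t$ also converges to $\pi_\varepsilon$.

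In the coordinates $(\rho,\phi)$, the Hessian of $\Phi$ at its minimizer is $\operatorname{diag}(-b'(R_A),\,AR_A)$, which is positive definite. Laplace's method and (10) give
$$\int\phi^2\,d\pi_\varepsilon=\frac{\varepsilon^2}{2AR_A}+O(\varepsilon^4),\qquad \varepsilon^2\log\pi_\varepsilon(|\phi|\ge\alpha)\to-W(\alpha).\qquad∎$$

## 5 The information inequality

### 5.1 Rotating the trajectory

Rotating $w$ by a time-dependent angle leaves $\rho$ unchanged. It therefore changes neither the output, nor the feedback, nor the estimate. The next proposition turns the cost of such a rotation into a lower bound. Set
$$\ell(\Delta)=\sin^2\big(\min(|\Delta|,\pi/2)\big).$$

**Proposition 5.1.** *Let $\xi\in C^1([0,t],\mathbb R)$ be deterministic, with $\xi(t)=1$. Assume one of the following:*

*(a) $w_0$ is deterministic and $\xi(0)=0$, in which case we set $K=0$;*

*(b) $\rho_0>0$, and $\phi_0$ is independent of $B$ with density proportional to $e^{K\cos(\phi-\phi^*)}$, where $K\ge0$.*

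*For any strategy, define*
$$\mathcal C=\mathbb E\int_0^t|\dot\xi w+\xi u|^2ds,\qquad \mathcal F=\frac{\mathcal C}{\varepsilon^2}+K\xi(0)^2 .$$
*Then*
$$\mathbb E\Delta_t^2\ge\frac1{\mathcal F+1},\qquad\mathbb E\,\ell(\Delta_t)\ge\frac1{\mathcal F+4}. \tag{11}$$

*Proof.* Let $\mathsf P^h$ be the law of $x=e^{ih\xi}w$, for small real $h$. Since $|x|=|w|$, the functionals $a$, $u$ and $\hat\phi_t$ take the same values on $x$ and on $w$. The process $B^h=\int e^{ih\xi}dB$ is a Brownian motion, and
$$dx=\big(ax+ih\dot\xi x+e^{ih\xi}u\big)ds+\varepsilon\,dB^h .$$
This drift differs from $ax+u$ by
$$e^{ih\xi}\big(ih\dot\xi w+(1-e^{-ih\xi})u\big)=ih\,e^{ih\xi}(\dot\xi w+\xi u)+O(h^2).$$
In case (a) the initial laws coincide. In case (b) their relative entropy is
$$K\big(1-\cos (h\xi(0))\big)\,\mathbb E\cos(\phi_0-\phi^*)\le \tfrac12Kh^2\xi(0)^2.$$
By (8), we get $H(\mathsf P^h|\mathsf P^0)\le\frac12h^2\mathcal F+O(|h|^3)$.

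For $\lambda\in\mathbb R$, apply the entropy inequality
$$\mathbb E_{\mathsf P^h}G\le H(\mathsf P^h|\mathsf P^0)+\log\mathbb E_{\mathsf P^0}e^G$$
to the bounded functional $G=\lambda h\sin\Delta_t$. Since $\xi(t)=1$, the left side is $\lambda h\,\mathbb E\sin(\Delta_t+h)$. The terms of order $h$ cancel, and those of order $h^2$ give
$$2\lambda\,\mathbb E\cos\Delta_t\le\mathcal F+\lambda^2\,\mathbb E\sin^2\Delta_t .$$
As $\lambda$ is arbitrary,
$$2\,\mathbb E\cos\Delta_t-1\le(\mathbb E\cos\Delta_t)^2\le\mathcal F\;\mathbb E\sin^2\Delta_t .$$
The first bound in (11) follows from $2\cos\Delta-1\ge1-\Delta^2$ and $\sin^2\Delta\le\Delta^2$. The second follows from $2\cos\Delta-1\ge1-4\ell(\Delta)$ and $\sin^2\Delta\le\ell(\Delta)$. ∎

### 5.2 Mean square lower bounds

*Proof of Theorem 3.3(i), (iii) and (iv).* Point (iv) is case (b) of Proposition 5.1 with $K=0$ and $\xi\equiv1$, for which $\mathcal C\le A^2t$.

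For the other points we use case (a), with
$$k=\frac A{R_A+\varepsilon^2/A},\qquad\xi(s)=\frac{e^{ks}-1}{e^{kt}-1}.$$
Then
$$\dot\xi w+\xi u=e^{-k(t-s)}(kw+u)+O\big(e^{-kt}(1+\rho)\big).$$
Set $D=u-kw$, so that $|kw+u|^2=2k^2\rho^2+2|u|^2-|D|^2$. By Lemma 4.2,
$$\mathbb E|kw+u|^2\le4A^2-\mathbb E|D|^2+O(e^{-As/R_A}).$$
Since $4A^2/(2k)=2AR_A+2\varepsilon^2$, we obtain for each fixed $T>0$
$$\mathcal C\le2AR_A+2\varepsilon^2-e^{-2kT}\,\mathbb E\|D\|^2+o(1)\qquad\text{as }t\to\infty. \tag{12}$$
Here $\|\cdot\|$ is the norm of $L^2(t-T,t)$, and the $o(1)$ is uniform over strategies. Dropping the negative term and using (11) proves (i).

Now assume (5). Let $n$ be a unit vector orthogonal to $w_{t-T}$, and put $q=\langle n,w\rangle$. Then $q(t-T)=0$ and
$$dq=\big((a+k)q+\langle n,D\rangle\big)ds+\varepsilon\langle n,dB\rangle .$$
With $S=\sup_{[t-T,t]}|B-B_{t-T}|$, Grönwall's lemma gives
$$\sup_{[t-T,t]}|q|\le e^{(L+k)T}\big(\sqrt T\,\|D\|+\varepsilon S\big).$$
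Since $\langle n,u\rangle=kq+\langle n,D\rangle$, condition (5) yields
$$\sqrt m\le\big(1+kTe^{(L+k)T}\big)\|D\|+k\sqrt T\,e^{(L+k)T}\varepsilon S .$$
The law of $S$ depends only on $T$. Therefore, uniformly in $t$ and in the strategy,
$$\mathbb E\|D\|^2\ge \frac{m}{(1+kTe^{(L+k)T})^{2}}-O(\varepsilon).$$
Inserting this in (12) and using (11) gives (iii), with
$$\gamma=\frac{e^{-2k_0T}}{\big(1+k_0Te^{(L+k_0)T}\big)^{2}},\qquad k_0=\frac A{R_A} .$$
The denominator in (iii) is positive, because feasibility forces $m\le A^2T$ and so $\gamma m\le A^2Te^{-2k_0T}<AR_A$. ∎

## 6 Efficient estimation under a turning stimulus

In this section we prove Theorem 3.1. The input and the horizon $t$ are fixed. The drift of (1) is globally Lipschitz in the state [1, proof of Proposition 2.4], so
$$\sup_{[0,t]}|v-v^\circ|\le C\big(|v(0)-v^\circ(0)|+\varepsilon B^*\big). \tag{13}$$

### 6.1 The Riccati equation

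**Lemma 6.1.** *Assume (2). Let $a:[0,t]\to\mathbb R$ be continuous, and let $z$ be a nonvanishing solution of $\dot z=az+u$. Then (3) has a solution on $[0,t]$, and $F(t)>0$. Define*
$$\dot\xi=\frac{F-\langle u,z\rangle}{|z|^2}\,\xi,\quad\xi(t)=1,\qquad n=i(\dot\xi z+\xi u).$$
*Then $n$ is $C^1$, and*
$$\int_0^t|n|^2ds=F(t),\qquad\langle n,iz\rangle=F\xi,\qquad\langle\dot n+an,iz\rangle=0. \tag{14}$$

*Proof.* Put $g=\langle u,z\rangle$. Equation (3) can be written
$$\dot F=\frac{(z\wedge u)^2}{|z|^2}+\frac{2g-F}{|z|^2}\,F .$$
Variation of constants gives $F\ge0$. Since also $\dot F\le|u|^2$, the solution exists on $[0,t]$. The same formula shows that $F(t)=0$ would force $z\wedge u\equiv0$. Then $z$ would have constant argument and $u$ would stay on a line, contrary to (2).

The functions $F$, $g$ and $z$ are $C^1$, so $\xi$ is $C^2$ and $n$ is $C^1$. The definition of $\xi$ gives
$$\langle n,iz\rangle=|z|^2\dot\xi+g\xi=F\xi.$$
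Using (3), we also find
$$\frac d{ds}(F\xi)=|u|^2\xi+g\dot\xi=\langle n,iu\rangle .$$
Comparing this with the derivative of $\langle n,iz\rangle$ gives the third identity. Finally,
$$\frac d{ds}(F\xi^2)=\xi\langle n,iu\rangle+\dot\xi\langle n,iz\rangle=|n|^2,$$
which gives the first. ∎

### 6.2 The lower bound

*Proof of Theorem 3.1(i).* Take $v_0(0)=v_0^\circ(0)$ and $\rho_0=|w^\circ(0)|$. Draw $\phi_0$ as in Proposition 5.1(b), with $\phi^*=\arg w^\circ(0)$ and $K=1/\varepsilon$. Let $\xi$ be given by Lemma 6.1 for $z=w^\circ$. By (13) and (14), $\mathcal C\to F(t)$ as $\varepsilon\to0$. Hence $\varepsilon^2\mathcal F\to F(t)$.

Fix $\eta\in(0,1)$ and consider the event
$$G=\{v(0)\in\mathcal U,\ \rho_t\ge(1-\eta)|w^\circ(t)|\}.$$
The law of $\phi_0$ gives mass $O(e^{-c/\varepsilon})$ to the complement of any fixed neighborhood of $\phi^*$. Together with (13), this gives $\mathbb P(G^c)=o(\varepsilon^2)$. By (11),
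$$\sup_{v(0)\in\mathcal U}\mathbb E\Delta_t^2\ge\frac1{\mathcal F+1}-\pi^2\,\mathbb P(G^c),$$
which proves the first bound.

Given an estimate $\hat w_t$ of $w_t$, take $\hat\phi_t=\arg\hat w_t$, with $\arg0=0$. The squared distance from $w_t$ to the ray of angle $\hat\phi_t$ is $\rho_t^2\ell(\Delta_t)$. Hence
$$\sup_{v(0)\in\mathcal U}\mathbb E|\hat w_t-w_t|^2\ge(1-\eta)^2|w^\circ(t)|^2\Big(\frac1{\mathcal F+4}-\mathbb P(G^c)\Big).$$
Dividing by $\varepsilon^2$, and letting $\varepsilon\to0$ and then $\eta\to0$, proves the second bound. ∎

### 6.3 The estimator

*Proof of Theorem 3.1(ii).* We take $\varepsilon\le1$ and $v(0)$ near $v^\circ(0)$. All error estimates are made on the event $G_\varepsilon=\{B^*\le\varepsilon^{-1/2}\}$, with deterministic constants.

*Step 1. Recovery of the amplitude.* This step follows [1]. The output is $C^1$, and $J_0\Gamma(y,\rho)=\dot y+y-I_0$. For $y\ne0$ and $\rho>0$, the derivative
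$$\partial_\rho\Gamma(y,\rho)=\frac12\int|\zeta|\,\big(\sigma'(y+\rho|\zeta|)-\sigma'(y-\rho|\zeta|)\big)\,d\nu(\zeta)$$
is nonzero and has the sign of $-y$. So $\rho$ is determined wherever $y\ne0$. At a zero of $y$ we have $\dot y=I_0>0$, so there is at most one such time. By continuity, the output determines $\rho_s$ and $a_s=a(y_s,\rho_s)$ on all of $[0,t]$.

*Step 2. A preliminary estimate.* The functions
$$\Lambda_s=\exp\int_0^sa,\qquad p_s=\int_0^s u/\Lambda$$
are now known. Since $|a|\le L$, Grönwall's lemma gives $w_s=\Lambda_s(w_0+p_s)+O(\varepsilon B^*)$. Hence
$$\rho_s^2/\Lambda_s^2-\rho_0^2-|p_s|^2=2\langle w_0,p_s\rangle+O(\varepsilon B^*). \tag{15}$$
Let $z_0$ be the least squares estimate of $w_0$ in (15), for the norm of $L^2(0,t)$.

This regression is uniformly well conditioned. Indeed, the $L$-Lipschitz functions $\log\Lambda$ vanishing at $0$ form a compact subset of $C([0,t])$. For each of them and each unit vector $e$, we have $\int_0^t\langle e,p\rangle^2>0$, since otherwise $\langle e,u\rangle\equiv0$. By compactness, this integral has a positive lower bound. Thus $|z_0-w_0|\le C\varepsilon B^*$.

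Set $z=\Lambda(z_0+p)$ and $\delta=w-z$. Then
$$\dot z=az+u,\qquad d\delta=a\delta\,ds+\varepsilon\,dB,\qquad\sup_{[0,t]}|\delta|\le C\varepsilon B^*. \tag{16}$$

*Step 3. The correction.* If $z$ vanishes somewhere, set $\hat\phi_t=0$. Otherwise, let $\tilde F$ and $\tilde n$ be given by Lemma 6.1 for $z$, and put $e=z/|z|$. For a continuous real function $\psi$, define
$$\mathcal M(\psi)=\big[\langle\tilde n,e\rangle\,\psi\big]_0^t-\int_0^t\langle\dot{\tilde n}+a\tilde n,e\rangle\,\psi\,ds .$$
The estimates are
$$\hat\phi_t=\arg z_t-\frac{\mathcal M(\rho-|z|)}{\tilde F(t)},\qquad\hat v_t=\big(y_t,\ \rho_te^{i\hat\phi_t}\big). \tag{17}$$

*Step 4. The error.* Let $F$ and $n$ be given by Lemma 6.1 for $w^\circ$. Let $\varepsilon\to0$ and $v(0)\to v^\circ(0)$. By (13) and (16), uniformly on $G_\varepsilon$, we have $a\to a(v_0^\circ,|w^\circ|)$ in $C^0$ and $z\to w^\circ$ in $C^1$. Continuous dependence in the equations of Lemma 6.1 then gives $\tilde F\to F$ and $\tilde n\to n$ in $C^1$. In particular, $|z|$ and $\tilde F(t)$ are eventually bounded below, and $\mathcal M$ is uniformly bounded for the sup norm.

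Define $\int\langle\tilde n,dB\rangle$ pathwise by integration by parts, so that $\tilde n$ need not be adapted. By (16), and then by (14) with $\tilde F(0)=0$,
$$\varepsilon\int_0^t\langle\tilde n,dB\rangle=\big[\langle\tilde n,\delta\rangle\big]_0^t-\int_0^t\langle\dot{\tilde n}+a\tilde n,\delta\rangle\,ds
=\tilde F(t)\,\frac{\langle\delta_t,ie_t\rangle}{|z_t|}+\mathcal M(\langle\delta,e\rangle).$$
Taylor's formula gives
$$\rho-|z|=\langle\delta,e\rangle+O(|\delta|^2),\qquad \phi_t-\arg z_t=\frac{\langle\delta_t,ie_t\rangle}{|z_t|}+O(|\delta_t|^2).$$
Substituting in (17), we obtain on $G_\varepsilon$
$$\frac{\Delta_t}\varepsilon=\frac1{\tilde F(t)}\int_0^t\langle\tilde n,dB\rangle+O\big(\varepsilon (B^*)^2\big).$$
The right side is bounded by $CB^*$ and converges pathwise to $F(t)^{-1}\int_0^t\langle n,dB\rangle$. By (14), this limit has second moment $1/F(t)$.

Finally, $|\hat v_t-v(t)|=2\rho_t|\sin(\Delta_t/2)|$, where $\rho_t\to|w^\circ(t)|$ and $\rho_t\le C(1+B^*)$. Since $B^*$ has Gaussian tails, the event $G_\varepsilon^c$ contributes $o(\varepsilon^2)$ to both mean square errors. Dominated convergence gives the two limits. ∎

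## 7 Large errors

It remains to prove (6). We rotate the trajectory in two opposite directions, so that the same measurement is compatible with two final phases $2\alpha$ apart. We then compare both laws with a third one. Under that law, the amplitude divided by a reference radius is driven towards $[0,1]$, whatever the feedback does.

*Proof of (6).* Write
$$W=W(\alpha),\qquad\underline R=R_{A\cos\alpha},\qquad\underline k=\frac{A\cos\alpha}{\underline R},\qquad\lambda=\frac1{\sqrt{A\underline R\cos\alpha}} .$$
Thus $N=\sqrt{2W}\,(\varepsilon^{-1}+2\lambda)$.

*Step 1. The reference path.* Let $z=qe^{i\vartheta}$ solve $\dot z=-\nabla\Phi(z)$ with $z(0)=\underline Re^{i\alpha}$. In polar coordinates,
$$\dot q=b(q)+A\cos\vartheta,\qquad q\dot\vartheta=-A\sin\vartheta .$$
The rectangle $[\underline R,R_A]\times[0,\alpha]$ is forward invariant. Indeed, $\dot q=A(\cos\vartheta-\cos\alpha)\ge0$ at $q=\underline R$, and $\dot q=A(\cos\vartheta-1)\le0$ at $q=R_A$. Moreover $\dot\vartheta\le0$, with equality at $\vartheta=0$.

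The only critical point of $\Phi$ in this rectangle is $(R_A,0)$, so $z$ converges to it. By (10),
$$\int_0^\infty|\dot z|^2=\Phi(z(0))-\Phi(R_A)=W/2 .$$

For $t>1$ and $0\le s\le t$, define
$$r(s)=q(t-s),\qquad\xi(s)=\min(s,1)\,\vartheta(t-s),\qquad\beta=\max\big\{|\dot r+ir\dot\xi|,\ |b(r)+Ae^{i\xi}|\big\}.$$
From here on, $r$ denotes this reference radius. We have $\xi(0)=0$ and $\xi(t)=\alpha$.

For $s>1$, both terms in $\beta(s)$ equal $|\dot z(t-s)|$. The function $\beta$ is bounded independently of $t$, and it tends to zero uniformly on each fixed interval $[0,s_0]$ as $t\to\infty$. Therefore
$$\int_0^t\beta^2ds\to\frac W2,\qquad\int_0^t\beta^2e^{-2\underline ks}ds\to0 . \tag{18}$$

*Step 2. Three laws.* Fix a strategy, and let $\mathsf P_\pm$ be the law of $x=e^{\mp i\xi}w$. As in Section 5.1, the drift under $\mathsf P_\pm$ is
$$ax\mp i\dot\xi x+e^{\mp i\xi}u,$$
where $a$ and $u$ are computed by the strategy from $|x|$. With the same functionals, let $\mathsf Q$ be the law of
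$$dx=\Big(ax+\frac{\dot r}r\,x-\frac{b(r)}A\,u\Big)ds+\varepsilon\,dB,\qquad x_0=w_0 .$$
Put $X=x/r$ and $Y=(|X|-1)^+$. The drift under $\mathsf P_\pm$ minus the drift under $\mathsf Q$ is
$$D_\pm=-(\dot r\pm ir\dot\xi)\,X+\big(b(r)+Ae^{\mp i\xi}\big)\frac uA .$$
Since $|u|\le A$,
$$|D_\pm|\le\beta\,(2+Y). \tag{19}$$

*Step 3. The amplitude under $\mathsf Q$.* Let $k(s)=-b(r)/r$. Since $r\ge\underline R$, Lemma 4.1 gives $k\ge\underline k>0$. Under $\mathsf Q$,
$$dX=\Big(aX+k\,\frac uA\Big)ds+\frac\varepsilon r\,dB .$$
If $|X|\ge1$, then $|x|\ge r$, and Lemma 4.1 gives $a\le b(|x|)/|x|\le-k$. The radial component of the drift of $X$ is then at most
$$-k|X|+k\le-\underline k\,Y.$$

As a function of $X$, the quantity $Y^2$ has a Lipschitz gradient and a Laplacian at most $4$. Itô's formula, applied to mollifications of this function, gives in integrated form
$$\frac d{ds}\mathbb E_{\mathsf Q}Y^2\le-2\underline k\,\mathbb E_{\mathsf Q}Y^2+\frac{2\varepsilon^2}{\underline R^2}.$$
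Hence
$$\mathbb E_{\mathsf Q}Y_s^2\le(\rho_0/\underline R)^2e^{-2\underline ks}+\lambda^2\varepsilon^2.$$
By (18), as $t\to\infty$ and uniformly over strategies,
$$\mathbb E_{\mathsf Q}\int_0^t\beta^2Y^2ds\le\tfrac12\lambda^2\varepsilon^2W+o(1).$$

Let $G$ be the event $\int_0^t\beta^2Y^2ds\le\frac92\lambda^2\varepsilon^2W$. For $t$ beyond some $t_0$ independent of the strategy, Markov's inequality gives $\mathsf Q(G)\ge7/8$. After increasing $t_0$, (18) and (19) give on $G$
$$\Big(\int_0^t|D_\pm|^2ds\Big)^{1/2}\le\sqrt{2W}\,\Big(1+\tfrac32\lambda\varepsilon\Big)+o(1)\le\varepsilon N. \tag{20}$$

*Step 4. The test.* Regard $\hat\phi_t$ as a functional of $|x|$. Let $E_\pm$ be the event that the distance on the circle from $\hat\phi_t$ to $\arg x_t\pm\alpha$ is at least $\alpha$. By the definition of $\mathsf P_\pm$,
$$\mathsf P_+(E_+)=\mathsf P_-(E_-)=\mathbb P(|\Delta_t|\ge\alpha).$$
Since $\alpha<\pi/2$, the two points $\arg x_t\pm\alpha$ are at distance $2\alpha$. By the triangle inequality, one of $E_+$ and $E_-$ occurs. Choose the sign for which $\mathsf Q(E_\pm)\ge1/2$.

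Let $M=\varepsilon^{-1}\int\langle D_\pm,dB\rangle$, a martingale under $\mathsf Q$. By (20), its quadratic variation at time $t$ is at most $N^2$ on $G$. Stopping $M$ when its quadratic variation first exceeds $N^2$, and using Chebyshev's inequality, we get
$$\mathsf Q\big(G\cap\{M_t<-3N\}\big)\le\tfrac19 .$$
On the rest of $G$, formula (7) gives $d\mathsf P_\pm/d\mathsf Q\ge e^{-3N-N^2/2}$. Therefore
$$\mathbb P(|\Delta_t|\ge\alpha)\ge\Big(\frac12-\frac18-\frac19\Big)e^{-N^2/2-3N}\ge\frac14\,e^{-N^2/2-3N}.\qquad∎$$

## Appendix: Variants of the model

**Noise on the mean or on the sensor.** The lower bounds of Theorems 3.3 and 3.4 use only that $a$, $u$ and $\hat\phi$ are causal functionals of $\rho$ satisfying $|a|\le L$, $\rho a\le b(\rho)$ and $|u|\le A$. These properties persist, after conditioning, if the equation for $v_0$ has additive Brownian noise, if the sensor is noisy, or if the strategy is randomized, provided the added randomness is independent of $(w_0,B)$. The bounds are uniform over such functionals, so they remain valid in these cases.

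**Strongly excitatory coupling.** If (4) fails, apply $I_0=-(|J_0|+1)\operatorname{sign}y(0)$ until $y$ first vanishes, and $I_0=0$ afterwards. Keep $u\equiv A$ and $\hat\phi\equiv0$. Since $|\Gamma|\le1$, the output reaches zero by time $|y(0)|$ and then stays there. The proof in Section 4 applies unchanged. The constant $2AR_A$ and the exponent $W(\alpha)$ are therefore optimal for every $J_0\neq0$ and every initial state.
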